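# The Exact Limits of Protecting Geolocation Privacy by Deleting Photos

Claude

*Autonomous unpublished manuscript*

## Abstract

A collection of photos can reveal where it was taken even when no single photo does. Yang, Chakrabarti, and Vorobeychik proposed deleting photos until a fixed additive classifier fails. They left open how to handle correlated photos, more capable adversaries, and decisions made as photos arrive. We determine how much privacy deletion can provide against an unrestricted adversary who knows the deletion rule, when the collection is driven by a finite Markov chain. For online and offline rules, every $k$, and all but finitely many deletion rates, we give the optimal top-$k$ accuracy up to an error exponentially small in the collection size. For first-order chains, the optimal online rule hiding a given set of locations comes from a linear program of polynomial size. The same optimum is attainable in the black-box setting: deletion alone can turn an *unknown* Markov chain into an *exact* sample of a proxy chain, so a proxy of fixed, sufficient accuracy protects arbitrarily long collections. Finally, deciding online costs nothing for independent photos, but can cost almost the whole collection for correlated ones.

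## 1 Introduction

People who share photos often do not intend to share their whereabouts, and removing geotags does not keep the two apart. Image content carries evidence about location (Hays and Efros 2008; Weyand, Kostrikov, and Philbin 2016), and this evidence accumulates. In the experiments of Yang, Chakrabarti, and Vorobeychik (2020), a classifier that locates 20% of single photos locates 97% of randomly formed collections of sixteen.

Those authors proposed to withhold a carefully chosen part of the collection, so that the sum of per-photo scores no longer ranks the true location among the top $k$. They posed the online version as an open direction. They also identified three limitations: the adversary might exploit dependence among photos, might have side information, or might use a model far from the user's proxy. Behind these lies one question. *How many photos must be deleted before the location is hidden from every classifier?*

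We answer this question for long collections with Markov dependence. Each set $S$ of locations has a *hiding rate* $\rho(S)$, the largest fraction of photos that can be kept while giving the kept stream the same distribution at every location in $S$. Our results are as follows.

1. **The exact trade-off (Theorem 1).** The hiding rates determine the best possible top-$k$ protection. An optimal user draws a random set containing the true location and hides within it. An optimal adversary uses one frequency test, which works against all deletion rules at once.
2. **The cost of deciding online (Theorems 2 and 3).** Online hiding rates are computed by linear programming. They equal the offline rates for independent photos. For correlated photos, the online rate can be near 0 while the offline rate is near 1.
3. **Black-box protection (Theorems 4 and 5).** An online filter converts any unknown irreducible chain into an exact sample of the proxy chain. Proxy error then changes how many photos are deleted, and has no effect on the distribution of the kept stream. With a sufficiently good fixed proxy, the user attains the white-box optimum.

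**Related Work** Recent defenses against multimodal geolocation models are evaluated empirically against particular attacks (Shi et al. 2026; Wu et al. 2026). Suppression against an adversary who knows the mechanism has been studied by Götz, Nath, and Gehrke (2012), Ye, Cho, and El Rouayheb (2022), Ye et al. (2026), and Massny et al. (2026). There the secret is the value of certain samples, erased positions are visible, and the guarantees are designed for a known source. Our secret is the law of the entire stream, and deleted photos leave no marker.

For independent samples, Barni and Tondi (2016) find the distortion needed to make two sources indistinguishable. Blanc and Valiant (2024) and Vallinayagam, Pensia, and Jog (2026) study adversarial deletion of such samples. Our formula for independent photos is the familiar rejection-sampling bound, and we claim no novelty for it. Hiding within a set of locations goes back to spatial cloaking (Gruteser and Grunwald 2003). Liao et al. (2018) obtain a fractional covering formula for leakage under hard distortion, which is analogous to our program (1) with $k=1$. What is new here is the reduction of arbitrary deletion rules on dependent data to such a program, the computation of its constraints, and its attainment without knowing the source.

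Our proofs build on several known ideas. The online analysis uses occupation measures (Altman 1999; Mannor and Tsitsiklis 2005) and stopping rules with a prescribed law (Lovász and Winkler 1995). The offline analysis uses the method of types and Marton's (1996) sequential coupling. The filter uses symmetry in the spirit of exact randomness extraction (Elias 1972; Blum 1986), and its independence argument is the one behind online conformal prediction (Vovk, Gammerman, and Shafer 2005).

## 2 Problem Formulation

### 2.1 Correlated Photo Collections

The true location $c$ is drawn from a positive prior $p$ on a set $\mathcal C$ of $M$ locations. Each photo has a *type* in a finite set $\mathcal X$, such as a scene category or a quantized score vector. Given its type, the rest of a photo is drawn independently from a law that depends only on that type. We therefore identify photos with types. Supplement C extends the main trade-off to general photo spaces.

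Photo $i$ is taken in a *context* $Z_i$, which the user observes, and has type $f(Z_i)$. At location $c$, the contexts form an irreducible Markov chain on a finite set $\mathcal Z_c$, with transition matrix $P_c$ and any initial law. A context may record the user's activity or the last several photos, so the types may form a hidden Markov process or a Markov chain of any order.

The model is *first-order* if $\mathcal Z_c=\mathcal X$ and $f$ is the identity. It is *independent* if, in addition, all rows of $P_c$ equal one distribution $\pi_c$. We write $h$ for an upper bound on the expected number of steps needed to reach one context from another, at any location.

### 2.2 Location Privacy Against an Informed Adversary

**Fixed Deletion Budget:** A *rule with retention* $r\in(0,1)$ knows $c$, may use private randomness, and always keeps at least $rN$ of the $N$ photos. An *offline* rule sees all contexts first. An *online* rule decides on each photo before seeing the next. Every definition below has an online and an offline version, and a statement that does not specify one holds for both.

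**Top-$k$ Accuracy:** The adversary knows the model, the rule, and $N$. It sees the sequence $Y$ of kept photos, but not their original positions, and lists at most $k$ locations. Define
$$\mathrm{Acc}_N(k,r)=\inf_{\text{rule}}\ \sup_{\text{adversary}}\ \Pr(c\text{ is listed}).$$

**Hiding Rates:** Let $\nu$ be a law on $\mathcal X^m$. An *$(m,\nu,t)$-procedure* for $c$ reads photos up to a randomized stopping time $T$ and keeps exactly $m$ of them. From every initial context, the kept word must have law $\nu$, and $T$ must have mean at most $t$ and a finite exponential moment. For nonempty $S\subseteq\mathcal C$, let
$$\rho(S)=\sup\{m/t:\ \text{for some }\nu,\text{ every }c\in S\text{ has an }(m,\nu,t)\text{-procedure}\},$$
with $\sup\emptyset=0$. We write $\rho^{\rm on}$ and $\rho^{\rm off}$ to distinguish the two versions. Enlarging $S$ cannot increase $\rho(S)$. Also $\rho(\{c\})=1$, since one can wait for a fixed context and then keep $m$ consecutive photos.

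**Black-box Protection:** The user knows the context sets and $f$, but has only irreducible proxy matrices $\hat P_c$ in place of $P_c$. The adversary knows both.

**Conventions:** TV denotes total variation distance. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(N)}$. Constants may depend on the model and on fixed parameters such as $r$, but not on the rule under attack. To *wait for* a context means to delete photos until that context occurs, which deletes at most $h$ photos in expectation.

We use the following form of the Chernoff bound. Suppose nonnegative variables have conditional means at most $t$ given the past, and uniformly bounded conditional exponential moments. Then, for fixed $\eta>0$, the first $n$ sum to at most $n(t+\eta)$ with probability $1-e^{-\Omega(n)}$. Almost surely finite hitting and absorption times of finite chains have such moments.

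## 3 Limits of Deletion

One might hope that defeating the Bayes-optimal classifier for uncensored collections hides the location. It need not, because the adversary can adapt to the censoring.

**Observation 1.** *There is an independent model with two locations in which the top-1 algorithm of Yang, Chakrabarti, and Vorobeychik, given exact scores, deletes more than half of the photos, and yet a comparison of two type counts recovers the location. Both statements hold with probability tending to one.*

Supplement A gives the construction. Our main theorem describes what the best rule achieves. Let $\mathcal K_r=\{S:\rho(S)\ge r\}$ and
$$A_k(r)=\max\Big\{\sum_c p_cy_c:\ y\in[0,1]^{\mathcal C},\ \sum_{c\in S}y_c\le k\ \text{ for all }S\in\mathcal K_r\Big\}.\tag{1}$$
We call the finitely many values $\rho(S)$ *thresholds*.

**Theorem 1.** *For every $k\ge1$ and $r\in(0,1)$, we have $\mathrm{Acc}_N(k,r)\ge A_k(r)-e^{-\Omega(N)}$, by an adversary that does not depend on the rule. If $r$ is not a threshold, then*
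$$|\mathrm{Acc}_N(k,r)-A_k(r)|\le e^{-\Omega(N)}.$$

In the limit, privacy is thus a step function of the budget. With two equally likely locations, top-1 accuracy jumps from $1/2$ to $1$ at $r=\rho(\mathcal C)$. With a uniform prior, $MA_1(r)$ is the fractional covering number of $\mathcal C$ by sets in $\mathcal K_r$.

The online and offline thresholds can be as far apart as possible.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is a first-order model with two locations such that $\rho^{\rm off}(\mathcal C)\ge1-\varepsilon$ and $\rho^{\rm on}(\mathcal C)\le\varepsilon$. The two chains have the same stationary law, and their corresponding rows are within TV distance $\varepsilon$.*

Supplement B proves Theorem 2. We derive Theorem 1 from two lemmas, one for the user and one for the adversary.

**Lemma 1.** *If $r<\rho(S)$, there is a rule with retention $r$ whose output law at every $c\in S$ is within TV distance $e^{-\Omega(N)}$ of one common law $\nu_{S,N}$.*

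**Lemma 2.** *For every $r\in(0,1)$ and all large $N$, there is a map $Y\mapsto\hat S(Y)\subseteq\mathcal C$ such that:*

*(a) if $|Y|\ge rN$, then $\hat S(Y)$ is empty or belongs to $\mathcal K_r$;*

*(b) for every rule with retention $r$ and every true location $c$, w.o.p. $c\in\hat S(Y)$.*

Lemma 2 says that every rule reveals a set of locations within which the user could have hidden perfectly, at essentially the same cost. Its proof constructs the procedures that do so. We give it in Section 4.1 for online rules and in Section 4.3 for offline rules.

*Proof of Lemma 1.* Take procedures with a common $\nu$ and $m/t>r$. Repeat the procedure until $L=\lceil rN\rceil$ photos are kept, and delete everything else. On an unending stream, the output consists of the first $L$ letters of independent $\nu$-words. This defines $\nu_{S,N}$. By the Chernoff bound, the required repetitions finish within $N$ photos w.o.p.

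To meet the budget in all cases, an offline rule keeps everything if the repetitions do not finish. An online rule keeps all remaining photos once it has deleted $N-L$. Neither provision changes the output when the repetitions finish in time. ∎

*Proof of Theorem 1.* Let $y$ be optimal in (1). The adversary computes $\hat S(Y)$, on which $y$ sums to at most $k$ by Lemma 2(a). The polytope $\{y\in[0,1]^{\hat S}:\sum_c y_c\le k\}$ has integral vertices. The adversary can therefore draw a list of size at most $k$ that contains each $c\in\hat S$ with probability $y_c$. By Lemma 2(b), its accuracy is at least $A_k(r)-e^{-\Omega(N)}$.

For the upper bound, linear programming duality gives $\sigma_c\ge0$ and $\tau_S\ge0$, for $S\in\mathcal K_r$, such that
$$d_c:=\sigma_c+\sum_{S\ni c}\tau_S\ge p_c,\qquad \sum_c\sigma_c+k\sum_S\tau_S=A_k(r).$$
At location $c$, the user keeps everything with probability $\sigma_c/d_c$. With probability $\tau_S/d_c$, the user chooses the set $S\ni c$ and runs the rule of Lemma 1. This is possible because $r$ is not a threshold, so $\rho(S)>r$.

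The joint probability of location $c$ and set $S$ is at most $\tau_S$. Hence any adversary has accuracy at most
$$\sum_c\sigma_c+\sum_S\tau_S\sum_{c\in S}\Pr_{Y\sim\nu_{S,N}}(c\text{ is listed})+e^{-\Omega(N)}.$$
Each inner sum is at most $k$, which gives the bound. ∎

Lemma 2 also shows that defining $\rho$ through exact procedures loses nothing.

**Corollary 1.** *Suppose rules with retention $r$ have output laws, at the locations of $S$, whose pairwise TV distances tend to zero. Then $\rho(S)\ge r$.*

*Proof.* Fix a location in $S$. Under its output law, every $c\in S$ lies in $\hat S(Y)$ with probability tending to one. Thus $S\subseteq\hat S(Y)$ for some output $Y$, and $\rho(S)\ge\rho(\hat S(Y))\ge r$. ∎

**Side Information:** Let $r$ not be a threshold, and take any rule with retention $r$. Form a second rule that draws $S$ from the law of $\hat S(Y)$ at $c$ and hides within $S$, using $\{c\}$ in the rare case that $c\notin S$. Up to TV error $e^{-\Omega(N)}$, its output can be simulated from the first rule's output by sampling from $\nu_{\hat S(Y),N}$. Hiding within a random set is therefore asymptotically optimal for every prior, every bounded loss, and all side information that is independent of the photos and the user's randomness given the location.

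## 4 Proposed Approach

We now construct the optimal procedures. We treat online deletion first, then its polynomial-time special case, then offline deletion, and finally the black-box setting.

### 4.1 Linear Programming for Online Deletion

Let $\mathcal A$ be a finite automaton that reads the kept types, with update map $\delta(a,x)$. We use $u_c(a,z)\ge0$ and $v_c(a,z)\ge0$ for the frequencies of keeping and of deleting a photo in context $z$ while the automaton is in state $a$. Consider the constraints, for all $a'$ and $z'$,
$$\begin{gathered}u_c(a',z')+v_c(a',z')=\sum_z\Big[v_c(a',z)+\sum_{a:\,\delta(a,f(z))=a'}u_c(a,z)\Big]P_c(z,z'),\\ \sum_{a,z}\big(u_c(a,z)+v_c(a,z)\big)=1.\end{gathered}\tag{2}$$
The *visible flow* is $F(a,x)=\sum_{z:f(z)=x}u_c(a,z)$, and $|F|$ denotes its total mass. Let $\rho_{\mathcal A}(S)$ be the maximum of $|F|$ over solutions for all $c\in S$ that share the same $F$. This is a linear program, and it is feasible with $F=0$.

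We use two automata. The *block automaton* stores the current partial word and resets after every $m$ letters. We call its value $\rho_m$. The *pair automaton* stores the last kept type. We call its value $\rho_{\rm pair}$.

**Theorem 3.** *For every nonempty $S$:*

*(a) $1/\rho_m(S)\le1/\rho^{\rm on}(S)\le1/\rho_m(S)+h/m$ for every $m$, where $1/0=\infty$.*

*(b) In a first-order model, $\rho^{\rm on}(S)=\rho_{\rm pair}(S)$. This program has $O(|S||\mathcal X|^2)$ variables and constraints. Against online rules, the adversary of Theorem 1 needs only the counts of adjacent pairs in $Y$.*

*(c) In an independent model, $\rho^{\rm on}(S)=\rho^{\rm off}(S)=\sum_x\min_{c\in S}\pi_c(x)$.*

The next lemma turns the program into a test. The one after it lets us turn a solution into a procedure.

**Lemma 3.** *For every automaton $\mathcal A$, Lemma 2 holds for online rules with $\rho_{\mathcal A}$ in place of $\rho$. The test uses only the transition counts of $\mathcal A$ on $Y$. Consequently, $\rho^{\rm on}\le\rho_{\mathcal A}$.*

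*Proof.* Call a nonnegative $(u_c,v_c)$ a *$\gamma$-solution* if it has total mass one and satisfies each remaining equation in (2) within $\gamma$. Choose $\gamma>0$ so that no $S$ with $\rho_{\mathcal A}(S)<r$ has $\gamma$-solutions sharing a flow of mass at least $r$. Such a $\gamma$ exists: there are finitely many $S$, and a subsequential limit as $\gamma\to0$ would be an exact solution.

Let $\hat F(a,x)$ be the number of times $\mathcal A$ reads $x$ in state $a$ when run on $Y$, divided by $N$. Let $\hat S$ consist of the locations that have a $\gamma$-solution with visible flow $\hat F$. Since $|\hat F|=|Y|/N$, part (a) holds.

For part (b), let $\hat u,\hat v$ be the empirical frequencies of the rule's decisions. They have total mass one and visible flow $\hat F$. Let $a_i$ be the automaton state before photo $i$ is decided. Up to a boundary term of size at most one, $N$ times the error in equation $(a',z')$ of (2) equals
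$$\sum_{i=1}^N\mathbf 1\{a_{i+1}=a'\}\big(\mathbf 1\{Z_{i+1}=z'\}-P_c(Z_i,z')\big).$$
An online rule determines $a_{i+1}$ before $Z_{i+1}$ is drawn. The sum is therefore a martingale with increments bounded by one. By Azuma's inequality, $(\hat u,\hat v)$ is a $\gamma$-solution w.o.p.

Finally, let $r<\rho^{\rm on}(S)$ and apply this test to the rule of Lemma 1. For large $N$, we have $S\subseteq\hat S$ with positive probability, so $\rho_{\mathcal A}(S)\ge r$. ∎

**Lemma 4.** *Let $K$ be a substochastic matrix on a finite set, with killing probabilities $\kappa(s)=1-\sum_{s'}K(s,s')$. Suppose $w=\alpha+wK$ for a probability vector $\alpha$ and a vector $w\ge0$. Then the chain started from $\alpha$ makes at most $\sum_s w(s)$ visits in expectation, and is killed at $s$ with probability $w(s)\kappa(s)$.*

*Proof.* Iterating the equation shows that the vector of expected visits $w^*=\sum_{j\ge0}\alpha K^j$ is at most $w$. The difference $d=w-w^*\ge0$ satisfies $d=dK$. Summing its coordinates gives $\sum_s d(s)\kappa(s)=0$. Hence $w^*(s)\kappa(s)=w(s)\kappa(s)$ for every $s$. ∎

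*Proof of Theorem 3(a).* The first inequality is in Lemma 3. For the second, assume $\rho_m(S)>0$, take an optimal solution, and fix $c\in S$. Sum (2) over $z'$ and over all words $a'$ of a given length. This shows that $u_c$ has the same mass $b=|F|/m$ at each of the $m$ word lengths.

In state $(a,z)$, keep the photo with probability $u_c/(u_c+v_c)$, taking $0/0=1$. Stop when the $m$-th photo is kept. This defines a killed chain $K$ on pairs $(a,z)$. Let $\alpha$ be the law supported on the empty word with
$$\alpha(\emptyset,z')=\frac1b\sum_{|a|=m-1}\sum_z u_c(a,z)P_c(z,z').$$
Equation (2) says exactly that $w=(u_c+v_c)/b$ satisfies $w=\alpha+wK$. By Lemma 4, a run from $\alpha$ reads at most $1/b$ photos in expectation. It keeps the word $ax$ with probability $F(a,x)/b$, which does not depend on $c$.

To start from an arbitrary context, first draw a context from $\alpha$ and wait for it. The result is an online procedure with $t=m/|F|+h$. ∎

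*Proof of Lemma 2 for online rules.* Choose $r'\in(0,r)$ so that $[r',r)$ contains no threshold, and choose $m$ with $1/r+h/m\le1/r'$. Apply Lemma 3 to the block automaton. A nonempty $\hat S$ has $\rho_m(\hat S)\ge r$. By Theorem 3(a), $\rho^{\rm on}(\hat S)\ge r'$, and hence $\rho^{\rm on}(\hat S)\ge r$. ∎

### 4.2 Polynomial-Time Algorithm for First-Order Collections

For a first-order model and the pair automaton, $u_c=F$. Writing $\mu(a)=\sum_{a'}F(a',a)$, the program maximizes $|F|$ over $F,v_c\ge0$ subject to
$$\begin{gathered}F(a,x)+v_c(a,x)=\mu(a)P_c(a,x)+\sum_zv_c(a,z)P_c(z,x),\\ |F|+|v_c|=1,\qquad\text{for all }c\in S\text{ and }a,x\in\mathcal X.\end{gathered}\tag{3}$$
The algorithm solves (3). If the last kept type is $a$, it then keeps a photo of type $x$ with probability
$$\frac{F(a,x)}{F(a,x)+v_c(a,x)}.$$
The program matches only pair frequencies, but the algorithm matches the entire law of the kept stream.

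*Proof of Theorem 3(b).* By Lemma 3, it suffices to show $\rho^{\rm on}(S)\ge|F|$ when $|F|>0$. Summing (3) over $x$ gives $\sum_xF(a,x)=\mu(a)$. Thus $Q(a,x)=F(a,x)/\mu(a)$ is a transition matrix on the support of $\mu$, with stationary law $\mu/|F|$.

Suppose the algorithm has just kept type $a$, with $\mu(a)>0$. Apply Lemma 4 to the chain of subsequent types, killed when a photo is kept, with
$$\alpha=P_c(a,\cdot),\qquad w=\frac{F(a,\cdot)+v_c(a,\cdot)}{\mu(a)}.$$
Given the entire past, the next kept type has law $Q(a,\cdot)$, and it takes at most $\sum_x w(x)$ photos in expectation. Averaged over $a\sim\mu/|F|$, this cost is at most $1/|F|$.

Now draw a type from $\mu/|F|$, wait for it, keep it, and run the algorithm for $m-1$ more kept photos. At every $c\in S$, the kept word is a stationary $Q$-chain, and we may take $t=h+1+(m-1)/|F|$. Letting $m\to\infty$ proves the equality. The claim about the adversary then follows from Lemma 3 for the pair automaton. The first transition of that automaton can be ignored, since it changes $\hat F$ by only $1/N$. ∎

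*Proof of Theorem 3(c).* Let $\omega(x)=\min_{c\in S}\pi_c(x)$. Delete the first photo, and afterwards keep type $x$ with probability $\omega(x)/\pi_c(x)$. This gives online procedures with a common law and $t=1+m/\sum_x\omega(x)$.

Conversely, start any offline $(m,\nu,t)$-procedure for $c$ from $\pi_c$. By Wald's identity, it reads at most $t\pi_c(x)$ photos of type $x$ in expectation. If $\nu$ is common to $S$, a $\nu$-word therefore contains at most $t\omega(x)$ copies of $x$ in expectation. Summing over $x$ gives $m\le t\sum_x\omega(x)$. ∎

### 4.3 Offline Deletion

An offline rule may use the future, so the martingale in Lemma 3 is unavailable. We show instead that the observed behavior of any offline rule can be replayed on a fresh stream at almost the same cost.

Let $q$ and $R$ be laws on contexts. To *correct $z$ from $q$ to $R$*, set $z'=z$ with probability $\min\{1,R(z)/q(z)\}$, and otherwise draw $z'$ proportionally to $(R-q)_+$. This is the maximal coupling: if $z\sim q$, then $z'\sim R$ and $\Pr(z'\ne z)=\mathrm{TV}(q,R)$.

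Suppose we have just accepted a photo in context $s$. To *steer to $R$*, read the next context $z$ and correct it from $P_c(s,\cdot)$ to $R$. If $z'=z$, accept the photo. Otherwise wait for $z'$ and accept that photo. The accepted context has law $R$, and at most $h\,\mathrm{TV}(P_c(s,\cdot),R)$ photos are deleted in expectation.

*Proof of Lemma 2 for offline rules.* Choose $r'\in(0,r)$ so that $[r',r)$ contains no threshold. Fix a large $m$, and let $n=\lfloor rN/m\rfloor$ and $\beta=n/N$. Let $\hat\nu$ be the empirical law of the first $n$ disjoint $m$-letter words of $Y$. Define
$$\hat S(Y)=\{c:\ c\text{ has an offline }(m,\hat\nu,m/r')\text{-procedure}\}.$$
A nonempty $\hat S$ has $\rho^{\rm off}(\hat S)\ge r'$, which proves (a). We prove (b) in three steps.

*Step 1: every segmentation looks nearly Markov.* Cut the context sequence immediately after the $m$-th, $2m$-th, …, $nm$-th kept photos. This gives $n$ segments of total length at most $N$. Call a segment *short* if its length is at most $m^2$.

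For $\ell\le m^2$, let $n_\ell$ be the number of segments of length $\ell$, and let $\Pi_\ell$ be their empirical law. For a word $w$ of length $\ell$, put $P(w)=\prod_{i<\ell}P_c(w_i,w_{i+1})$. Define
$$D=\sum_{\ell\le m^2}n_\ell\sum_w\Pi_\ell(w)\log\frac{\Pi_\ell(w)}{P(w)}.$$

Fix the cut positions and the laws $\Pi_\ell$. At most $\exp\big(\sum_\ell n_\ell H(\Pi_\ell)\big)$ assignments of words to the short segments have these laws, where $H$ is entropy. By the Markov property, each has probability at most $\prod_{\ell,w}P(w)^{n_\ell\Pi_\ell(w)}$. Their total probability is therefore at most $e^{-D}$.

There are at most $\binom Nn\le(e/\beta)^n$ choices of cuts, and polynomially many choices of the laws. By a union bound, w.o.p.
$$D\le n\big(2+\log(1/\beta)\big)\tag{4}$$
holds for all choices of cuts at once, and in particular for the cuts made by the rule.

*Step 2: the replay procedure.* Fix an outcome satisfying (4). Treat its segments and their kept positions as constants, and define a procedure for a fresh stream as follows. Choose one of the $n$ segments uniformly.

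- If it is long, wait for each of its $m$ kept contexts in turn and keep those photos.
- If it is short, remember only its length $\ell$. Accept a path $W\sim\Pi_\ell$ by drawing $W_1$ and waiting for it, and then steering to $\Pi_\ell(\cdot\mid W_1,\dots,W_{i-1})$ for $i=2,\dots,\ell$. Next choose uniformly among the recorded segments equal to $W$. Of the $\ell$ accepted photos, keep those in the positions kept in that segment.

The segment finally used is uniform among all $n$. Hence the kept word has law exactly $\hat\nu$ from every initial context. The procedure involves boundedly many waits, so its duration has an exponential moment.

*Step 3: the cost.* The chain rule for relative entropy gives
$$\sum_\ell n_\ell\sum_{i=2}^{\ell}\mathbb E_{W\sim\Pi_\ell}\,\mathrm{KL}\big(\Pi_\ell(\cdot\mid W_{<i})\,\|\,P_c(W_{i-1},\cdot)\big)\le D+n\log|\mathcal Z_c|.$$
The weights satisfy $\sum_\ell n_\ell(\ell-1)\le N$. By the Pinsker and Cauchy–Schwarz inequalities, the same sum with TV in place of KL is at most $\sqrt{N(D+n\log|\mathcal Z_c|)/2}$. There are at most $N/m^2$ long segments, each with expected cost at most $m(h+1)$. Using (4),
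$$\mathbb E\,T\le\frac1\beta\left[1+h\beta+h\sqrt{\frac\beta2\Big(2+\log\frac{|\mathcal Z_c|}\beta\Big)}+\frac{h+1}m\right].$$
The four terms account for accepted photos, the initial wait, steering, and long segments.

As $N\to\infty$, we have $\beta\to r/m$. At this value of $\beta$, the bracket tends to one as $m\to\infty$. Thus, for a sufficiently large fixed $m$ and all large $N$, we have $\mathbb E\,T\le m/r'$. This shows $c\in\hat S(Y)$. ∎

This completes the proof of Theorem 1.

### 4.4 Black-Box Protection

Running the procedures above with proxy matrices is not enough. A small fixed error will generally leave different frequencies at different locations, and a long collection exposes the difference. The following filter removes the error completely.

**Algorithm 1 (proxy filter).** The input is a transition matrix $\hat P$ on $\mathcal Z$ and a context $z_0$. Start an empty list for each context. Wait for $z_0$ and accept that photo. Then repeat the following, where $s$ is the last accepted context.

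1. Read the next context $z$ and append it to the list of $s$.
2. Let $q$ be the empirical law of that list, *including the new entry*.
3. Correct $z$ from $q$ to $\hat P(s,\cdot)$, obtaining $z'$.
4. If $z'=z$, accept the photo. Otherwise wait for $z'$, without updating any list, and accept that photo.

**Theorem 4.** *For every irreducible input chain $P$ on $\mathcal Z$, the contexts accepted by Algorithm 1 form exactly a $\hat P$-chain started at $z_0$. Suppose $h$ bounds the expected hitting times of $P$, and $\varepsilon=\max_s\mathrm{TV}(P(s,\cdot),\hat P(s,\cdot))$. Then, for every $\eta>0$, w.o.p. the first $N$ acceptances occur within $(1+h\varepsilon+\eta)N$ photos.*

**Theorem 5.** *Let $\theta>0$ satisfy $r(1+\theta)^2<1$. From the proxies and $p,k,r,\theta$ alone, one can build a rule with retention $r$ that has the following property. Suppose each row of each $P_c$ is within TV distance $\varepsilon$ of its proxy, and $h\varepsilon<\theta$, where $h$ bounds the expected hitting times of both models. Then every adversary has top-$k$ accuracy at most*
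$$A_k\big(r(1+\theta)^2\big)+e^{-\Omega(N)},$$
*where $A_k$ refers to the true model. If $r$ is not a threshold and $\theta$ is small enough, the leading term is the white-box optimum $A_k(r)$.*

The required proxy accuracy does not depend on $N$. Some dependence on the chain, such as the factor $h$, is necessary. The chains in Theorem 2 have rows within distance $\varepsilon$, yet by Corollary 1 an online filter from one to the other cannot accept more than an $\varepsilon$ fraction of photos.

*Proof of Theorem 4.* Call a transition a *trial* if it immediately follows an acceptance. Whether a transition is a trial is known before it is drawn. We may therefore generate the input by reading the trials out of $s$ from an i.i.d. sequence $\xi_{s,1},\xi_{s,2},\dots$ with law $P(s,\cdot)$, and drawing all other transitions from independent randomness. Let $U_{s,j}$ be the randomness used to correct $\xi_{s,j}$, and let $\lambda_{s,j}$ be the result. These are defined for all $j$, and the sequences for different $s$ are independent.

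*Exactness.* Fix $s$, drop it from the notation, and put $R=\hat P(s,\cdot)$. Let $q_j$ be the empirical law of $\xi_1,\dots,\xi_j$. By exchangeability, the conditional law of $\xi_j$ given $q_j$ is $q_j$, whatever $P$ is. Hence $\lambda_j$ has conditional law $R$ given $q_j$.

We claim that $\lambda_1,\dots,\lambda_j$ are i.i.d. with law $R$ and jointly independent of $q_j$. The case $j=1$ was just shown. Assume the claim for $j-1$. Since $(\xi_j,U_j)$ is fresh, $(\lambda_1,\dots,\lambda_{j-1})$ is independent of $(q_{j-1},\xi_j,U_j)$. It is therefore independent of $(q_j,\lambda_j)$, which is a function of that triple. Since $\lambda_j$ has law $R$ and is independent of $q_j$, the claim follows.

Thus all $\lambda_{s,j}$ are independent, with laws $\hat P(s,\cdot)$. Every wait ends by irreducibility, and the context accepted after the $j$-th acceptance of $s$ is $\lambda_{s,j}$. The accepted contexts therefore form a $\hat P$-chain.

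*Cost.* Again fix $s$. Let $I_j=\mathbf 1\{\lambda_j\ne\xi_j\}$, and let $\mathcal G_j$ be generated by $q_j$ and all $(\xi_i,U_i)$ with $i>j$, taking $q_0$ to be constant. These $\sigma$-fields decrease, $I_j$ is $\mathcal G_{j-1}$-measurable, and
$$\mathbb E[I_j\mid\mathcal G_j]=\mathrm{TV}(q_j,R).$$

Fix $\gamma>0$. Azuma's inequality in reverse time and a union bound show that w.o.p.
$$\sum_{j\le\ell}\big(I_j-\mathrm{TV}(q_j,R)\big)\le\gamma N\qquad\text{for all }\ell\le N.$$
By Hoeffding's inequality, w.o.p. $\mathrm{TV}(q_j,R)\le\varepsilon+\gamma$ whenever $\gamma N\le j\le N$. Together these give $\sum_{j\le\ell}I_j\le\varepsilon\ell+3\gamma N$ for all $\ell\le N$.

The first $N$ acceptances use fewer than $N$ trials in total. Summing over $s$, they involve at most $1+(\varepsilon+3\gamma|\mathcal Z|)N$ waits w.o.p. Given the past, each wait deletes at most $h$ photos in expectation. Applying the Chernoff bound to that many successive waits, and taking $\gamma$ small, bounds the deletions by $(h\varepsilon+\eta)N$ w.o.p. ∎

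*Proof of Theorem 5.* Let $\hat\rho$ be the hiding rate of the proxy model, and let $\hat{\mathcal K}=\{S:\hat\rho(S)>r(1+\theta)\}$. For $S\in\hat{\mathcal K}$, take proxy procedures with a common law and $m/t>r(1+\theta)$. At $c\in S$, run Algorithm 1 with target $\hat P_c$, and repeat the procedure on the accepted stream until $\lceil rN\rceil$ photos are kept.

On an unending input, Theorem 4 shows that the output law is exactly the same throughout $S$. W.o.p. the repetitions need at most $N/(1+\theta)$ accepted photos. Since $h\varepsilon<\theta$, these arrive within $N$ input photos w.o.p. Enforcing the budget as in Lemma 1, we obtain the conclusion of that lemma in the true model for every $S\in\hat{\mathcal K}$. The upper-bound argument of Theorem 1 now gives a rule whose accuracy is at most $e^{-\Omega(N)}$ plus the value of (1) for the family $\hat{\mathcal K}$.

To compare the families, exchange the roles of the models. Filter a proxy stream into a $P_c$-chain, and repeat procedures for the true model. In the proxy model, this gives asymptotically identical output laws on $S$ at any retention below $\rho(S)/(1+h\varepsilon)$. By Corollary 1,
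$$\hat\rho(S)\ge\frac{\rho(S)}{1+h\varepsilon}.$$
Hence $\hat{\mathcal K}\supseteq\mathcal K_{r(1+\theta)^2}$, and adding constraints can only decrease (1). Finally, $\mathcal K_{r(1+\theta)^2}=\mathcal K_r$ whenever $[r,r(1+\theta)^2]$ contains no threshold. ∎

## 5 Conclusion

For long collections with Markov dependence, the privacy that deletion can provide is determined by the sets of locations it can make identically distributed. This holds online and offline, against every adversary, and the optimum is attainable with a proxy of fixed accuracy.

The results have limitations. They are asymptotic, with constants that depend on the model, and we have not evaluated them on real albums. Program (1) can have exponentially many constraints in $M$, and we give no efficient algorithm for offline hiding rates. The black-box guarantee tolerates wrong transition probabilities, but assumes that the observed contexts are Markov and that the types carry all evidence about location. The adversary also must not learn the positions of deleted photos, so timestamps and posting times have to be concealed along with geotags. Finding the optimal trade-off when those times are visible is a natural next problem.

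# Supplement

## A Construction for Observation 1

Take a uniform prior, $\pi_1=(8,4,2,1)/15$, and $\pi_2=(1,2,4,8)/15$. At location 1, the four types give the true location score advantages of $3,1,-1,-3$ bits. The mean advantage is $23/15$.

The top-1 algorithm deletes photos in decreasing order of advantage until the total is nonpositive. Type 1 has frequency $24/45$, which exceeds the $23/45$ needed. With probability tending to one, the algorithm therefore deletes only photos of type 1, and the deleted fraction tends to $23/45>1/2$. By symmetry, it deletes only type 4 at location 2.

Types 2 and 3 are untouched. Their counts have limiting ratio $2:1$ at location 1 and $1:2$ at location 2, so comparing them identifies the location. By Theorems 1 and 3(c), the deletion threshold for privacy in this model is $3/5$.

## B Construction for Theorem 2

Fix integers $J\ge1$ and $n\ge3$. A type is a pair $(s,j)$ with $s\in\mathbb Z_n$ and $j\in\{\pm1,\dots,\pm J\}$. Put $g(j)=\varepsilon j/J$. At location $c\in\{+1,-1\}$, the chain moves from $(s,j)$ to $(s+\xi,j')$, where $j'$ is independent and uniform, and the step $\xi\in\{+1,-1\}$ has probability
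$$\frac{1+c\,\xi\,g(j)}2.$$
Both chains are irreducible with uniform stationary law. Their corresponding rows are at TV distance $|g(j)|\le\varepsilon$.

**Offline.** Start from the uniform law. Delete the last photo. For every other photo, read $\xi$ from the next photo, and keep the current one with probability $(1-\varepsilon)/(1+c\,\xi\,g(j))$.

Independently at each step, the outcome "step $\xi$, kept with label $j$" has probability $(1-\varepsilon)/(4J)$, and the outcome "step $\xi$, deleted" has probability $\varepsilon/2$. Neither depends on $c$. These outcomes and the initial position determine the output, so its law is the same at both locations.

For $r<1-\varepsilon$, at least $rN$ photos are kept w.o.p. Keeping everything in the remaining case and applying Corollary 1 gives $\rho^{\rm off}(\mathcal C)\ge1-\varepsilon$.

**Online.** By Theorem 3(b), it suffices to bound $|F|$ for a solution of (3). Let $w_c(a)=\mu(a)+\sum_zv_c(a,z)$, so that $\sum_aw_c(a)=1$. Put $\phi=2\pi/n$ and
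$$\psi_c(s,j)=e^{\mathrm i\phi s}\big(\cos\phi+\mathrm i\,c\,g(j)\sin\phi\big).$$
Then $|\psi_c|\le1$. Since $g(j')$ has mean zero, $P_c\psi_c=(\cos\phi)\psi_c$. Multiplying (3) by $\psi_c(x)$ and summing over $x$ gives
$$\Big|\sum_xF(a,x)\big(\psi_c(x)-\psi_c(a)\big)\Big|\le(1-\cos\phi)\,w_c(a).$$

Let $G(s,j)=e^{\mathrm i\phi s}g(j)$, so that $\psi_{+1}-\psi_{-1}=2\mathrm i(\sin\phi)G$. Combining the bounds for the two locations yields
$$\sum_a\Big|\sum_xF(a,x)\big(G(x)-G(a)\big)\Big|\le\frac{1-\cos\phi}{\sin\phi}=\tan\frac\pi n.$$
The two marginals of $F$ are equal and $|G|\le\varepsilon$. Therefore
$$\sum_{a,x}F(a,x)\,|G(x)-G(a)|^2=-2\,\mathrm{Re}\sum_a\overline{G(a)}\sum_xF(a,x)\big(G(x)-G(a)\big)\le2\varepsilon\tan\frac\pi n.$$

If $a$ and $x$ have different values of $|j|$, then $|G(x)-G(a)|\ge\varepsilon/J$. Such pairs thus carry mass at most $2J^2\varepsilon^{-1}\tan(\pi/n)$. Every row of $P_c$ gives probability $1/J$ to each value of $|j|$, so by (3) the remaining pairs carry mass at most $\sum_aw_c(a)/J=1/J$. Hence
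$$\rho^{\rm on}(\mathcal C)\le\frac1J+\frac{2J^2}{\varepsilon}\tan\frac\pi n.$$
Taking $J=\lceil2/\varepsilon\rceil$ and then $n$ large makes this at most $\varepsilon$. ∎

## C General Photo Spaces

The trade-off does not require finitely many types. Suppose photos lie in any measurable space and are independent given the contexts. In context $z$ at location $c$, let a photo have density $e_c(\cdot\mid z)$ with respect to a fixed probability measure. Assume these densities take values in $\{0\}\cup[1/B,B]$ for some $B$.

For each $\eta>0$, fix a finite partition such that, on each cell, every density either vanishes or varies by a factor of at most $1+\eta$. Replace each density by its cell averages $\bar e_c$. This gives a model of the kind in Section 2. Its types are the cells, and its contexts are the pairs $(z,\text{cell})$ of positive probability. Let $\rho^\eta$ be its hiding rate.

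**Proposition 1.** *The limit $\rho=\lim_{\eta\to0}\rho^\eta$ exists. With these rates, $|\mathrm{Acc}_N(k,r)-A_k(r)|\le e^{-\Omega(N)}$ whenever $r$ is not a threshold.*

*Proof.* The sequence of pairs $(z,\text{cell})$ has the same law in both models. A rule that inspects photos inside their cells acts on this sequence as a randomized rule. The test of Lemma 2 for the $\eta$-model is therefore valid in the original model.

Conversely, accept a photo $x$ in context $z$ with probability
$$\frac{\bar e_c(x\mid z)}{(1+\eta)\,e_c(x\mid z)}\le1.$$
After a rejection, wait for the next photo in context $z$ and try again. Each attempt succeeds with probability $1/(1+\eta)$, and an accepted photo has density $\bar e_c(\cdot\mid z)$. The accepted stream thus follows the $\eta$-model exactly. Expected return times of the original context chain are at most $h+1$, so each acceptance takes at most $1+\eta(h+1)$ photos in expectation.

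It follows that the conclusion of Lemma 1 holds in the original model whenever $r<\rho^\eta(S)/(1+\eta(h+1))$. Applying the test of any $\eta'$-model as in Corollary 1 gives
$$\frac{\rho^\eta(S)}{1+\eta(h+1)}\le\rho^{\eta'}(S)\qquad\text{for all }\eta,\eta'>0.$$
Hence the limit exists. If $r$ is not one of its values, then for small $\eta$ both
$$\{S:\rho^\eta(S)\ge r\}\qquad\text{and}\qquad\{S:\rho^\eta(S)>r(1+\eta(h+1))\}$$
equal $\mathcal K_r$. Both halves of the proof of Theorem 1 now apply. ∎
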